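# On Parallelizing the Column-Row Method with Worst-Case Load Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse $n\times n$ matrix multiplication by the column-row method on $K\le n$ processors that all see the input, never communicate, and own fixed sets of output entries. Suppose the two vectors of an outer product have $\sigma$ nonzeros in total and the average load is $W$. Campagna, Kutzkov and Pagh showed that if $W\ge\sigma/\lambda^2$, then a given processor has load $(1\pm\lambda)W$ on a given outer product, except with probability $1/\sigma$. We give a random assignment of entries that, with probability $1-1/n$, achieves this for *all* processors on *all* outer products with $W\ge144\sigma\ln n/\lambda^2$, where $\lambda\le1$. The logarithm is necessary when $\lambda\le1/2$ and $K/\lambda^2\le n^{1/5}$.

If both vectors have at least $n^\delta$ nonzeros and $K\le n^\varepsilon$, for a small $\varepsilon=\varepsilon(\delta)>0$, each processor finds its entries deterministically in time $W\,\mathrm{polylog}\,n$. In this range the speedup is therefore nearly linear on every input. The algorithm uses fast rectangular matrix multiplication, and its interest is theoretical.

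## 1 Introduction

A matrix product is a sum of outer products, and it can be far denser than its factors. When storing the result is the bottleneck, one can broadcast the input and give each output entry a permanent owner, which adds up all terms of that entry without any communication. Campagna, Kutzkov and Pagh [8] call such a scheme *consistent*. To be useful it must split each outer product evenly, and it must let a processor find its share without inspecting the whole outer product.

Their algorithm CRoP hashes entry $(i,j)$ to $h_a(i)+h_b(j)$ modulo the table size, and gives each of the $K$ processors an interval of hash values. Their load balancing theorem [8, Theorem 1] concerns one processor and one outer product, chosen independently of the hash functions.

No choice of $h_a,h_b$ makes this scheme work for every input. Some $n/K$ rows always have their hash values in a common interval, and so do some $n/K$ columns. On vectors supported there, two processors receive all the work.

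We show that a single assignment can serve all inputs, including inputs chosen with full knowledge of the assignment. It is obtained by replacing the sum of the two hash values with their product in a binary field.

## 2 Background

**Hashing outer products.** The additive hash function and its enumeration procedure go back to Amossen, Campagna and Pagh [4]. With random tables it is a form of simple tabulation, whose concentration is now well understood [19, 1, 14]. The load is also a U-statistic, to which the inequalities of Giné, Latała and Zinn [13] apply. All these bounds concern a fixed input.

**Balance on all rectangles.** An assignment that is balanced on all large rectangles is essentially a two-source extractor. A fully random $n\times n$ table has this property, by the union bound argument of Chor and Goldreich [9], but it has no structure that helps a processor find its entries.

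Pudlák and Rödl [20] showed that inner products between suitable sets of vectors avoid large monochromatic rectangles. Building on Ben-Sasson and Ron-Zewi [5], Alrabiah, Goodman, Mosheiff and Ribeiro [3] used inner products of encodings of length $O(\log n)$ to obtain error $n^{-\eta}$ on rectangles with sides at least $n^\delta$, for some $\eta=\eta(\delta)>0$. Explicit low-error extractors for rectangles of that size were recently given by Li [18], Lewko [17], and Doron and Goodman [11]. As far as we know, these works neither match the bound of a fully random table with encodings of length $O(\log n)$, nor consider listing the entries of one color.

**Polynomials and sparse recovery.** Our listing procedure combines known tools. Evaluating a polynomial on all pairs through Coppersmith's algorithm [10] is the method of Williams [22] and Abboud, Williams and Yu [2]. Williams and Yu [23] used polynomial expansions to detect orthogonal vectors over finite fields. Recovering a sparse matrix product from linear measurements is due to Iwen and Spencer [15], and Bennett et al. [6] decode both its rows and its columns.

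## 3 Overview of contributions

Write $|a|$ for the number of nonzeros of a vector $a$. For an outer product $ab$ put
$$\sigma=|a|+|b|,\qquad t=\min(|a|,|b|),\qquad W=|a||b|/K .$$

**Results.** Let $2\le K\le n$ and let $n$ be sufficiently large.

- With probability $1-1/n$ over a one-time choice of two tables, every load on every outer product is within $10\sqrt{W\sigma\ln n}+14\sigma\ln n$ of $W$ (Theorem 1(a)). Up to constants, this is the bound for a fully random table.
- With the same tables, every processor lists its entries in worst-case time $\tilde O(|a||b|/\min(K,t^\gamma))$, where $\gamma$ depends only on $\log n/\log t$ (Theorem 1(b)). For $t\ge n^\delta$ and $K\le n^{\delta/(200\log(2/\delta))}$ this is $\tilde O(W)$.
- For a fixed input satisfying the original hypothesis $W\ge\sigma/\lambda^2$, with $\lambda\le1$, the failure probability $1/\sigma$ of [8] becomes $2e^{-\sigma/3}+2n^{-5}$ (Theorem 2).
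- For $\lambda\le1/2$ and $K/\lambda^2\le n^{1/5}$, the threshold on $W$ in Theorem 1 is optimal up to a constant factor (Theorem 3). For $t\le\sqrt{n/K}$, schemes that find entries by filing indices into fixed blocks have no worst-case speedup (Theorem 4).

**Limitations.** The load bound holds for all $K\le n$, but we prove nearly linear speedup only for $K\le t^\gamma$, and $\gamma$ is small. On a fixed input CRoP scales to about $t$ processors and needs only pairwise independence. Our tables are sampled, and we do not know how to certify them efficiently.

## 4 Preliminaries

**Notation.** Let $[n]=\{0,\dots,n-1\}$, and assume $n\ge2^{12}$ and $2\le K\le n$. We write $\log$ for the binary logarithm, and $\tilde O$ hides factors polylogarithmic in $n$. Input vectors are nonzero and are given as lists of their nonzero entries. For sets $P,Q\subseteq[n]$ we also write $\sigma=|P|+|Q|$ and $t=\min(|P|,|Q|)$. Note that $|P||Q|\le\sigma t\le2|P||Q|$.

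Put $w=\lceil34\log n\rceil$ and $\kappa=2^w$, so that $\kappa\ge n^{34}$ and $8w\le n$. Let $\mathbb F$ be the field with $\kappa$ elements. We identify $\mathbb F$ with $[\kappa]$ by reading coordinates in a fixed basis over $\mathbb F_2$ as binary digits. A *dyadic interval of depth $d$* consists of the numbers with $d$ prescribed leading bits. Every interval is a disjoint union of at most $2w$ dyadic intervals.

**Tail bounds.** Let $Y$ be a sum of independent variables of mean zero, each at most $M$ in absolute value, with total variance at most $V$. Bernstein's inequality gives
$$\Pr[Y>\sqrt{2VL}+ML]\le e^{-L}\qquad(L>0).$$

We also use the reverse Chernoff bound of Klein and Young [16]. Let $0<p,\lambda\le1/2$ and $\lambda^2ps\ge3$. Then $s$ independent trials, each with success probability at least $p$, give at least $(1+\lambda)ps$ successes with probability at least $e^{-9\lambda^2ps}$.

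**Algebraic subroutines.** Both subroutines are deterministic.

*Rectangular multiplication* ([10], see the exposition in [22]). Over $\mathbb F_2$, an $N\times r$ matrix and an $r\times N$ matrix with $r\le N^{0.1}$ can be multiplied in time $N^2\,\mathrm{polylog}\,N$. A product over $\mathbb F$ reduces to $w^2$ such products.

*Reed–Solomon decoding.* Let $\xi_j\in\mathbb F$ be the element numbered $j+1$. For an integer $D\ge1$, the *syndrome* of $x\in\mathbb F^n$ is the vector $(\sum_jx_j\xi_j^k)_{0\le k<2D}$. It is linear in $x$ and can be computed in time $\tilde O(|x|+D)$. If $|x|\le D$, the support of $x$ can be recovered from it in time $\tilde O(D)$.

Indeed, the syndrome consists of the first $2D$ coefficients of $\sum_jx_j/(1-\xi_jY)$. Fast polynomial arithmetic computes these coefficients, and the fast Euclidean algorithm recovers the denominator from them [12]. Its roots are found by taking gcds with the trace polynomials $\mathrm{Tr}(\beta Y)$ for the $w$ basis elements $\beta$ [7]. We run the decoder with a time limit, so on any syndrome it takes time $\tilde O(D)$ and returns at most $D$ indices, possibly wrong ones.

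## 5 Our approach

**The algorithm.** Choose independent, uniformly random tables $h_a,h_b:[n]\to\mathbb F$, give them to all processors, and define
$$h(i,j)=h_a(i)\cdot h_b(j).$$
Split $[\kappa]$ into intervals $I_0,\dots,I_{K-1}$, each of length $\lfloor\kappa/K\rfloor$ or $\lceil\kappa/K\rceil$. Processor $c$ owns the entries with $h(i,j)\in I_c$. For each outer product $ab$, with supports $P$ and $Q$, it does the following:

- It covers $I_c$ by at most two dyadic intervals, of a depth fixed in the proof of Theorem 1.
- It lists the entries of $P\times Q$ that hash to those intervals.
- For each listed entry $(i,j)$ that it owns, it adds $a(i)b(j)$ to the weight of the entry.

Let $X_I(P,Q)$ be the number of entries of $P\times Q$ that hash to $I$. The *load* of processor $c$ is $X_c=X_{I_c}(P,Q)$.

**Listing the entries.** The entries that hash to a dyadic interval form a matrix of low rank over $\mathbb F_2$. If all its submatrices are sparse, we can find its ones without writing it down.

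**Lemma 1.** *Let $I$ be a dyadic interval of depth $d$, and let $r=\sum_{k\le d}\binom wk$. Suppose we are given $P,Q$ and an integer $D\ge1$ such that*
$$X_I(P',Q')\le\tfrac D4(|P'|+|Q'|)\quad\text{for all }P'\subseteq P,\ Q'\subseteq Q.\tag{1}$$
*Then the entries of $P\times Q$ that hash to $I$ can be listed deterministically in time $\tilde O(\sigma(D+r^{10}))$.*

*Proof.* Increasing $D$ preserves (1), so assume $D\ge r^{10}$. If $D\ge t$, test all $|P||Q|\le\sigma D$ entries. From now on $D<t$. Let $M$ be the $P\times Q$ matrix with $M_{ij}=1_I(h(i,j))$.

We first factor $M$. For fixed $v$, each bit of $uv$ is a linear function of the $w$ bits of $u$. Hence $1_I(uv)$ is a product of $d$ affine functions of those bits. It is thus a combination of the $r$ multilinear monomials of degree at most $d$, and multiplying out gives the coefficients in time $\tilde O(r)$. Let row $i$ of $U$ hold the values of the monomials at $u=h_a(i)$, and let column $j$ of $V$ hold the coefficients for $v=h_b(j)$. Then $M=UV$ over $\mathbb F_2$, and both factors are built in time $\tilde O(\sigma r)$.

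The syndromes of the rows of $M$ are the rows of $U(VH)$, where $H=(\xi_j^k)_{j\in Q,\,0\le k<2D}$. Computing $VH$ amounts to $r$ syndrome computations and takes time $\tilde O(r\sigma)$. To multiply by $U$, cut it into $\lceil|P|/(2D)\rceil$ blocks of at most $2D$ rows and apply rectangular multiplication to each. This takes time $\tilde O(\sigma D)$. The syndromes of the columns are obtained from $M^T=V^TU^T$ in the same way.

Call a row or column a *line*. We keep a set of ones of $M$ found so far, initially empty, and repeat the following round $\lceil\log\sigma\rceil+1$ times.

1. For each line, subtract the syndrome of its found entries from its original syndrome.
2. Decode each difference, obtaining at most $D$ candidate entries per line.
3. Evaluate $h$ on every candidate, and add those that hash to $I$ to the set.

Step 3 ensures that only true ones are added. By (1) there are at most $\sigma D/4$ of them, so a round takes time $\tilde O(\sigma D)$.

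Suppose that at the start of a round exactly $m$ lines contain a missing one. Applying (1) to these lines shows that at most $Dm/4$ ones are missing. Each lies in two lines, so at most $m/2$ lines miss more than $D$ ones. Every other line is decoded correctly and is complete after the round. Thus $m$ at least halves in each round, and it ends at zero. ∎

## 6 Analysis

**Load balancing.** A direct union bound is not available. A rectangle involves only $\sigma w$ random bits, and correlating a small fraction of its rows and columns is enough to unbalance it. We instead show that for every set of columns, almost every possible row value behaves well.

For the next three lemmas fix an interval $I$, and put
$$p=|I|/\kappa,\qquad\tau(s)=7\sqrt{ps\ln n}+13\ln n.$$
Throughout, $u$ is uniform in $\mathbb F$, and distances between distributions are total variation distances.

For a list $\mathbf v=(v_1,\dots,v_s)$ of field elements let $N_{\mathbf v}(u)=\sum_k1_I(uv_k)$. Call $v\in\mathbb F$ *fresh* for $\mathbf v$ if
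$$\sum_{m=0}^{s}\Big|\mathbb E_u\big[1_{\{N_{\mathbf v}(u)=m\}}\,(1_I(uv)-p)\big]\Big|\le n^{-7}.\tag{2}$$

**Lemma 2.** *For any list of length less than $n$, a uniform $v$ fails to be fresh with probability at most $n^{-8}/4$. If each member of a list $\mathbf v$ of length $s\le n$ is fresh for the list of its predecessors, then $N_{\mathbf v}(u)$ is within distance $n^{-6}$ of $\mathrm{Bin}(s,p)$.*

*Proof.* Let $\Lambda\subseteq\mathbb F$ and let $\chi$ be a nontrivial additive character. The functions $u\mapsto\chi(uv)$, for $v\in\mathbb F$, are orthonormal. Therefore $\sum_v(\mathbb E_u[1_\Lambda(u)\chi(uv)])^2\le1$, and by Cauchy–Schwarz
$$\mathbb E_v\big|\mathbb E_u[1_\Lambda(u)\chi(uv)]\big|\le\kappa^{-1/2}.$$

The indicator of a dyadic interval has the form $\prod_k(1\pm(-1)^{z_k})/2$, where the $z_k$ are the leading bits of the argument. Expanding these products writes $1_I-p$ as a combination of nontrivial characters whose coefficients have absolute sum at most $2w$. The left side of (2) has at most $n$ terms, so its mean over $v$ is at most $2wn\kappa^{-1/2}\le n^{-15}/4$. Markov's inequality gives the first claim.

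The left side of (2) equals the distance between $(N_{\mathbf v}(u),1_I(uv))$ and $(N_{\mathbf v}(u),B)$, where $B$ is an independent Bernoulli variable of mean $p$. Appending a fresh element therefore increases the distance from the corresponding binomial by at most $n^{-7}$. The second claim follows by induction. ∎

For $Q\subseteq[n]$ define
$$Z_Q(u)=\sum_{j\in Q}\big(1_I(u\,h_b(j))-p\big).$$
A set $Q$ chosen after seeing $h_b$ may contain many elements that are not fresh. The next proof shows that they can be dropped while retaining half of any deviation.

**Lemma 3.** *With probability at least $1-2n^{-3}$ over $h_b$, every $Q\subseteq[n]$ satisfies*
$$\Pr_u\big[|Z_Q(u)|>\tau(|Q|)\big]\le2n^{-5}.$$

*Proof.* To *scan* a sequence of distinct indices, go through it in order and keep $j$ if $h_b(j)$ is fresh for the list of hash values kept so far. In a fixed sequence, each index is skipped with probability at most $n^{-8}/4$, conditionally on the earlier hash values. Hence more than half of a sequence of length $s$ is skipped with probability at most $2^s(n^{-8}/4)^{s/2}=n^{-4s}$.

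There are at most $n^s$ sequences of length $s$, and $\sum_{s\ge1}n^{-3s}\le2n^{-3}$. So with the stated probability, every scan keeps at least half of its sequence, and therefore at least half of each prefix. Fix such an $h_b$.

Let $Q\subseteq[n]$, $\epsilon\in\{-1,1\}$ and $G=\{u:\epsilon Z_Q(u)>\tau(|Q|)\}$. It suffices to show $\Pr[u\in G]\le n^{-5}$, so suppose otherwise. Put
$$f_j=\mathbb E\big[\epsilon(1_I(u\,h_b(j))-p)\ \big|\ u\in G\big].$$
Then $\sum_{j\in Q}f_j>\tau(|Q|)$.

Scan the indices $j\in Q$ with $f_j>0$ in decreasing order of $f_j$, and let $Q^*$ be the set kept. Any prefix of length $2m-1$ contains at least $m$ kept indices. Thus the sum of the kept values is at least the sum of the values in odd positions, which is at least half of the total. This gives
$$\mathbb E[\epsilon Z_{Q^*}(u)\mid u\in G]>\tau(|Q|)/2.\tag{3}$$

On the other hand, Lemma 2 applies to the hash values of $Q^*$. With $\theta=\sqrt{12p|Q|\ln n}+6\ln n$, Bernstein's inequality for the binomial distribution gives
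$$\Pr[\epsilon Z_{Q^*}(u)>\theta]\le n^{-6}+n^{-6}.$$
Conditionally on $u\in G$, this event has probability at most $2/n$. Since $|Z_{Q^*}|\le n$, the left side of (3) is at most $\theta+2\le\tau(|Q|)/2$, a contradiction. ∎

**Lemma 4.** *With probability at least $1-12n^{-3}$, all $P,Q\subseteq[n]$ satisfy*
$$\big|X_I(P,Q)-p|P||Q|\big|\le\sigma\,\tau(t).\tag{4}$$

*Proof.* Call row $i$ *bad* for $Q$ if $|Z_Q(h_a(i))|>\tau(|Q|)$. Fix $h_b$ as in Lemma 3. For a given $Q$ of size $s\ge1$, the probability that at least $s$ rows are bad is at most $n^s(2n^{-5})^s$. Summing over all $Q$ gives at most $\sum_{s\ge1}(2n^{-3})^s\le4n^{-3}$.

The same argument applies with rows and columns exchanged. So with probability at least $1-12n^{-3}$, every nonempty $Q$ has fewer than $|Q|$ bad rows, and every nonempty $P$ has fewer than $|P|$ bad columns.

We deduce (4) by induction on $\sigma$. It is trivial for $t=0$. By symmetry assume $|P|\ge|Q|\ge1$. Some $i\in P$ is not bad for $Q$. Deleting it changes $X_I(P,Q)-p|P||Q|$ by $|Z_Q(h_a(i))|\le\tau(t)$. Since $\tau$ is increasing, the remaining rectangle deviates by at most $(\sigma-1)\tau(t)$. ∎

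**Theorem 1.** *With probability at least $1-1/n$ over $h_a,h_b$, the following hold simultaneously for all nonzero $a,b\in\mathbb R^n$ and all processors $c$.*

*(a) The load satisfies*
$$|X_c-W|\le10\sqrt{W\sigma\ln n}+14\sigma\ln n.$$
*In particular, $|X_c-W|<\lambda W$ whenever $0<\lambda\le1$ and $W\ge144\sigma\ln n/\lambda^2$.*

*(b) If $t\ge2$, the processor lists its entries of $ab$ deterministically in time*
$$\tilde O\left(\frac{|a||b|}{\min(K,t^\gamma)}\right),\qquad\text{where }\ \gamma=\frac1{200\log(2\log n/\log t)}.$$

*Proof.* Apply Lemma 4 to the $K$ processor intervals and to all dyadic intervals of depth at most $\log n$. These are at most $3n$ intervals, so (4) holds for all of them except with probability $36n^{-2}\le1/n$.

(a) For $I_c$ we have $|p-1/K|\le1/\kappa$. Hence $p\le1.01/K$, and $p|a||b|$ differs from $W$ by at most 1. Using $\sigma t\le2|a||b|$ in (4) gives
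$$|X_c-W|\le7\sqrt{2.02\,W\sigma\ln n}+13\sigma\ln n+1,$$
which implies the first bound. If $\sigma\ln n\le\lambda^2W/144$, that bound is at most $(10/12+14/144)\lambda W<\lambda W$.

(b) Let $J=\min(K,t^\gamma)$ and $d=\lfloor\log J\rfloor$. If $d=0$, test every entry. Otherwise $|I_c|\le\lceil\kappa/K\rceil\le\kappa/2^d$, so $I_c$ meets at most two dyadic intervals of depth $d$. Each has $p=2^{-d}\le2/J$. By (4), condition (1) holds for them with
$$D=\lceil4(pt+\tau(t))\rceil=O(t/J+\log n).$$

It remains to bound $r$. Put $g=\log(2\log n/\log t)\ge1$ and $d_0=\gamma\log t$, so that $d\le d_0\le w$. Since $w\le35\log n$,
$$ew/d_0\le9600\,g\,2^g\le2^{16g}.$$
The function $x\mapsto(ew/x)^x$ increases on $(0,w]$. Therefore
$$r^{10}\le(ew/d)^{10d}\le2^{160gd_0}=t^{0.8}\le t/J.$$
Lemma 1 now gives time $\tilde O(\sigma t/J)=\tilde O(|a||b|/J)$. ∎

Once good tables have been drawn, no probability remains. The guarantees hold for streams of any length, and for outer products that depend on the tables.

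**Shorter descriptions.** For a prescribed $\lambda\le1$, let $s=\lceil288K\ln n/\lambda^2\rceil$. If $s\le n$, each table can be replaced by a random polynomial of degree less than $s$ over $\mathbb F$, evaluated at the points $\xi_j$. The second assertion of (a) then still holds for this $\lambda$. So does (b), with $\tilde O(\sigma+s)$ additional time for multipoint evaluation [12].

To see this, note that the hash values are $s$-wise independent. The probability estimates for a set $Q$ in Lemmas 3 and 4 involve at most $|Q|$ random values at a time, so (4) holds whenever $t\le s$. If $t>s$, the density of entries hashing to $I$ is the average of the densities in the $s\times s$ subrectangles. These subrectangles meet the threshold in (a), which gives the load bound. For $p\ge1/K$ their densities are at most $p+2\tau(s)/s=O(p)$, so (1) again holds with $D=O(pt+\log n)$.

**A fixed input.** For a single outer product no logarithm is needed in the hypothesis. We also record a bound for the additive hash function, whose listing procedure is preferable when $K$ is large. That bound is a routine U-statistic estimate in the manner of [13].

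**Theorem 2.** *Fix $a,b$ and $0<\lambda\le1$, and let the tables be fully random.*

*(a) With the product hash function, each processor $c$ satisfies*
$$\Pr[|X_c-W|>\lambda W]\le2e^{-\lambda^2W/3}+2n^{-5}.$$

*(b) With the hash function $h_a(i)+h_b(j)\bmod m$ and $K$ intervals of length $m/K$, where $K$ divides $m$,*
$$\Pr[\max_c|X_c-W|>\lambda W]\le4m\,e^{-\lambda\sqrt W/6}.$$

*Proof.* (a) By Lemma 2, a scan of the support of $b$ skips nothing except with probability $n^{-7}$. Fix such an $h_b$. The contributions of the rows to $X_c$ are independent, and each is within distance $n^{-6}$ of $\mathrm{Bin}(|b|,p)$. Overall, $X_c$ is within distance $n^{-7}+n^{-5}+n^2/\kappa\le2n^{-5}$ of $\mathrm{Bin}(|a||b|,1/K)$. Apply the Chernoff bound.

(b) Assume $|a|\le|b|$, and let $P,Q$ be the supports. Put $\mu=|a|/K$, $L=\lambda\sqrt W/6$, $\Gamma=\sqrt{2L\mu}+L$, and
$$\phi(y)=\#\{i\in P:(h_a(i)+y)\bmod m<m/K\}-\mu .$$
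By Bernstein's inequality, $\max_y|\phi(y)|\le\Gamma$ except with probability $2me^{-L}$. Fix such an $h_a$.

Over a uniform $y$, the function $\phi$ has mean zero and is at least $-\mu$, so $\mathbb E|\phi|\le2\mu$. Hence $\mathbb E\phi^2\le\min(\Gamma^2,2\Gamma\mu)\le6L\mu$, using the first term when $L\le\mu$ and the second otherwise. Also $L\le\sqrt W\le|b|$ gives $L\mu\le W$, and so $\Gamma\le2\sqrt W$.

Now $X_c-W=\sum_{j\in Q}\phi(h_b(j)-cm/K)$ is a sum of independent terms of mean zero and total variance at most $6LW$. Except with probability $2e^{-L}$, its absolute value is at most $L\sqrt{12W}+\Gamma L\le\lambda W$. A union bound over the $K\le m$ processors finishes the proof. ∎

**Lower bounds.** The logarithm in Theorem 1(a) is the price of covering all inputs. The proof is a sampling argument of the kind used for extractors and dispersers [21].

**Theorem 3.** *Let $n$ be sufficiently large, $0<\lambda\le1/2$ and $K/\lambda^2\le n^{1/5}$. For every assignment of entries to $K$ processors there is an outer product with $W\ge\sigma\ln n/(73\lambda^2)$ on which some load is at least $(1+\lambda)W$.*

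*Proof.* Let $t=\lfloor K\ln n/(36\lambda^2)\rfloor$. For large $n$ we have $t\le n^{1/4}$ and $\lambda^2t/K\ge3$. In each row some processor owns at least $n/K$ entries. Hence one processor $c$ does so in at least $n/K$ rows.

Draw $t$ columns independently and uniformly. By the reverse Chernoff bound, in each of those rows $c$ owns at least $(1+\lambda)t/K$ of the drawn entries with probability at least $n^{-1/4}$. Some column repeats with probability at most $t^2/n\le n^{-1/2}$. So there are $t$ distinct columns for which at least $(n/K)(n^{-1/4}-n^{-1/2})\ge t$ rows have this excess.

Take these columns and $t$ of these rows as the supports. Then $X_c\ge(1+\lambda)W$, and $W/\sigma=t/(2K)\ge\ln n/(73\lambda^2)$. ∎

The second bound explains why Lemma 1 uses algebra. In a *block scheme*, each processor has a fixed family of rectangles $P_k\times Q_k$ that covers the entries it owns. It files each input index under the rectangles containing it, and inspects all pairs filed together. Its cost on supports $P,Q$ is
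$$\sum_k\big(|P\cap P_k|+|Q\cap Q_k|+|P\cap P_k|\,|Q\cap Q_k|\big).$$
Grid partitions, with or without permuted rows and columns, are block schemes. So is additive hashing modulo $K$.

**Theorem 4.** *If $1\le t\le\sqrt{n/K}$, every block scheme has an input with $|a|=|b|=t$ on which some processor has cost at least $t^2$.*

*Proof.* Take a processor that owns at least $n^2/K$ entries. If one of its rectangles has both sides at least $t$, choose the supports inside it. Otherwise $|P_k||Q_k|\le t(|P_k|+|Q_k|)$ for every $k$, and so $\sum_k(|P_k|+|Q_k|)\ge n^2/(Kt)$. Uniformly random supports of size $t$ then have expected cost at least $(t/n)\cdot n^2/(Kt)=n/K\ge t^2$. ∎

For example, take $t=n^{1/3}$ and $K=n^\varepsilon$ with $\varepsilon$ small. No block scheme beats a single processor in the worst case, while Theorem 1 gives speedup $K/\mathrm{polylog}\,n$. Whether nearly linear worst-case speedup is possible for $K$ close to $t$ remains open.

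## 7 Frequent pair mining: an application

The application in [8] counts the pairs of items in a stream of transactions $T\subseteq[n]$. Assign the pair $\{i,j\}$, with $i<j$, to the owner of entry $(i,j)$.

**Corollary 1.** *With probability at least $1-1/n$, for every transaction of size $t\ge2$, every processor receives*
$$\binom t2\Big/K\ \pm\ O\big(t\sqrt{t\log n/K}+t\log^2n\big)$$
*pairs, and lists them in time $\tilde O(t^2/\min(K,t^\gamma))$.*

*Proof.* Assume the event in the proof of Theorem 1. Sort $T$ and halve it recursively. Each split defines the rectangle of pairs with one item in each half, and these rectangles partition the pairs $i<j$.

At level $\ell=1,\dots,\lceil\log t\rceil$, the side lengths of the rectangles sum to at most $t$, and each shorter side is at most $t/2^{\ell-1}$. By (4), the total deviation is at most $1+\sum_\ell t\,\tau(t/2^{\ell-1})$, which is within the stated bound. To list the pairs, apply Theorem 1(b) to $T\times T$ and discard the entries with $i\ge j$. ∎
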